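\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\hspace{0.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\ep}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ta}{\mathsf a}
\newcommand{\tb}{\mathsf b}
\newcommand{\tc}{\mathsf c}

\title{A Nesbitt Criterion for Nonlinear Higher-Order Label Spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear higher-order label spreading is a semi-supervised method in which a hyperedge passes to each of its nodes a nonlinear mean of the scores of the others. The iterates converge for every order-preserving homogeneous mean, but this does not tell us whether the predictions are right. Here, we determine which means classify well-clustered data correctly. In the regime where labels spread far, the error vanishes with the cut between the clusters and the label smoothing if and only if the mean $N$ satisfies $N(b,c)/a+N(a,c)/b+N(a,b)/c\ge3$. For the harmonic mean, this is Nesbitt's inequality. When it holds, we prove an explicit error bound. When it fails, there are regular graphs with arbitrarily well separated clusters on which the method misclassifies $99\%$ of the nodes. For $p$-means on triangles, the threshold is $p=-\log2/\log(3/2)\approx-1.71$, and it increases to $-1$ with the size of the hyperedges.
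\end{abstract}

\section{Introduction}

Label spreading predicts the classes of the nodes of a graph by diffusing a few known labels along the edges~\cite{zhou}. The usual justification is the \emph{cluster assumption}: the nodes fall into groups that are well connected inside, weakly connected to each other, and pure in class~\cite{rigollet}. A linear diffusion conserves mass, so a label fills its own group and little of it crosses a small cut~\cite{acl,zlm}.

Tudisco, Benson, and Prokopchik~\cite{nhols} introduced Nonlinear Higher-Order Label Spreading (NHOLS), in which each triangle sends to each of its nodes a \emph{mixing function} of the scores of the other two. They establish convergence for a large class of mixing functions, including all generalized $p$-means, and report good accuracy for $p\in\{-1,0,1,2,\infty\}$. Nonlinear mixing does not conserve mass, however, so the usual justification no longer applies. The convergence theory treats all values of $p$ alike and gives no advice on which to use.

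Here, we ask which mixing functions respect the cluster assumption. The answer is an inequality in three variables. Write $N$ for the mean that a triangle applies, scaled so that $N(1,1)=1$. Then NHOLS is consistent on well-clustered data, in the sense of Section~\ref{sec:criterion}, if and only if
\begin{equation}\label{eq:nesbitt}
\frac{N(b,c)}{a}+\frac{N(a,c)}{b}+\frac{N(a,b)}{c}\ge3\qquad\text{for all }a,b,c>0 .
\end{equation}
We assume no smoothness or convexity of $N$. For the harmonic mean, substituting reciprocals turns \eqref{eq:nesbitt} into Nesbitt's inequality $\frac{x}{y+z}+\frac{y}{x+z}+\frac{z}{x+y}\ge\frac32$~\cite{nesbitt}.

Inequality \eqref{eq:nesbitt} takes the place of conservation of mass. When it holds, we obtain a misclassification bound that is independent of the number of nodes and of where the labels sit in their clusters. To our knowledge, this is the first accuracy guarantee for NHOLS with nonlinear mixing. When it fails, an arbitrarily small cut can drain a constant fraction of a cluster's score at every step. The normalization in NHOLS compensates by removing almost all damping from that class, whose label then floods a neighboring cluster.

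The criterion extends to hyperedges of any size. Among $p$-means on triangles, it holds exactly for $p\ge-\log2/\log(3/2)$. Thus all five mixing functions tested in~\cite{nhols} pass, whereas $p=-2$ fails. The harmonic mean is the smallest $p$-mean that passes for every hyperedge size.

\subsection{Related work}

\xhdr{Nonlinear label spreading}
NHOLS~\cite{nhols} and the related feature diffusion of~\cite{hypernd} are analyzed through nonlinear Perron--Frobenius theory~\cite{ln}, and their accuracy is assessed by experiment. Large-data limits are known for variational and $p$-Laplacian hypergraph models on point clouds~\cite{weihs,shi}. Nonlinear three-body averaging is also studied as a consensus process, where it is known to shift the average~\cite{nml,cgl}.

\xhdr{Guarantees from conductance}
PageRank recovers clusters with small outer and large inner conductance~\cite{acl,zlm}. On hypergraphs, Cheeger inequalities and clustering guarantees are available for nonlinear Laplacians that derive from a convex energy~\cite{cltz,lm,takai,liu,ameranis}. There is also a Cheeger inequality for the Laplacian tensor~\cite{lcc}, which is related to geometric mixing by a change of variables. These arguments are variational, and general mixing functions do not come with an energy (Section~\ref{sec:background}).

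\xhdr{Tools}
Dividing an equation by its positive solution is Moser's device~\cite{moser}, and growing level sets by expansion is familiar from Lov\'asz and Simonovits~\cite{ls}. Our unweighted examples use random shifts in the manner of Alon and Roichman~\cite{ar}. Versions of Nesbitt's inequality with exponents, including the critical exponent $\log_23-1$ in three variables, are known~\cite{cirtoaje,zw}. We prove the one we need as Lemma~\ref{lem:simplex} and claim no novelty for it.

\section{Background on Nonlinear Higher-Order Label Spreading}\label{sec:background}

Let $\A$ be the symmetric adjacency tensor of a weighted $3$-uniform hypergraph on $n$ nodes. Write $\delta_i=\sum_{jl}\A_{ijl}>0$ for the degrees, $\vol=\sum_i\delta_i$, and $B_{ij}=\sum_l\A_{ijl}$. For a given class, let $y_i=1$ if node $i$ is labeled with that class and $y_i=\ep$ otherwise, where $\ep\in(0,1)$ is the label smoothing. With mixing function $\sigma$, NHOLS iterates $f\leftarrow F(f)/\varphi(F(f))$, where
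\[
F(f)_i=\frac{\alpha}{\sqrt{\delta_i}}\sum_{jl}\A_{ijl}\,\sigma\Big(\frac{f_j}{\sqrt{\delta_j}},\frac{f_l}{\sqrt{\delta_l}}\Big)+\beta\sum_j\frac{B_{ij}f_j}{\sqrt{\delta_i\delta_j}}+\gamma y_i,
\qquad
\varphi(f)^2=\frac14\sum_{ij}B_{ij}\,\sigma\Big(\frac{f_i}{\sqrt{\delta_i}},\frac{f_j}{\sqrt{\delta_j}}\Big)^2,
\]
$\alpha,\gamma>0$, $\beta\ge0$, and $\alpha+\beta+\gamma=1$. Each node is assigned the class with the largest limiting score. The first-order term in~\cite{nhols} may use any graph. We use the clique expansion $B$, which is no restriction when $\beta=0$.

We now rewrite the method in a form that makes sense for hyperedges of any size $k\ge3$. A \emph{mean} is a symmetric, order-preserving, one-homogeneous function $M\colon(0,\infty)^{k-1}\to(0,\infty)$ with $M(1,\dots,1)=1$. Every mean is continuous and lies between the minimum and the maximum. We write $M_p$ for the $p$-mean. Let $e=(I_1,\dots,I_k)$ be a hyperedge drawn in proportion to its weight and listed in uniformly random order. Let $\pi$ be the law of $I_1$, and put $\E u=\sum_i\pi_iu_i$. Given a mean $M$ and $\theta\in(0,1]$, define
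\begin{gather*}
N=\theta M+(1-\theta)M_1,\qquad \|u\|_M^2=\E\,M(u_{I_2},\dots,u_{I_k})^2,\\
(Tu)_i=\E[N(u_{I_2},\dots,u_{I_k})\mid I_1=i],\qquad (Pu)_i=\E[u_{I_2}\mid I_1=i].
\end{gather*}
For $k=3$ and $\sigma=2M$, substitute
\[
u_i=\sqrt{\frac{\vol}{\delta_i}}\,f_i,\qquad z_i=\sqrt{\frac{\delta_{\min}}{\delta_i}}\,y_i\le1,\qquad \theta=\frac{2\alpha}{2\alpha+\beta},\qquad g=\frac{\gamma}{2\alpha+\beta}\sqrt{\frac{\vol}{\delta_{\min}}}.
\]
The iteration becomes $u\leftarrow(Tu+gz)/\|Tu+gz\|_M$, which we take as the definition of NHOLS for all $k$. The \emph{label strength} $g$ measures the label term on the scale of the normalized iterates. On regular hypergraphs, fixing $g$ means taking $\gamma$ of order $n^{-1/2}$. By Lemma~\ref{lem:fixed}, the limit satisfies
\begin{equation}\label{eq:fixed}
(1+\kappa)u=Tu+gz,\qquad \|u\|_M=1,\qquad \frac{g\min z}{\kappa}\le u\le\frac g\kappa ,
\end{equation}
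where the \emph{damping} $\kappa>0$ is set by the normalization and depends on the class. The normalization gives $\min u\le1\le\max u$ and $\E\,Tu\le\theta+(1-\theta)\E u$. Hence \eqref{eq:fixed} implies
\begin{equation}\label{eq:basic}
\kappa\le g,\qquad \E u\le1+g/\theta .
\end{equation}

In~\cite{nhols}, the limit is also described as the minimizer of a loss, and we do not use that description. Its derivation treats the tensor map as a gradient. On a single triangle this requires $\partial_1\sigma(f_1,f_3)=\partial_1\sigma(f_2,f_3)$ identically, which forces $\sigma$ to be linear.

\section{Mixing Functions That Respect Clusters}

\subsection{The cluster assumption and the Nesbitt criterion}\label{sec:criterion}

An \emph{instance} is a hypergraph with a true class for each node and a set of correctly labeled nodes. For $h,\eta\in(0,1]$ and $\chi\ge0$, we call it \emph{$(h,\eta,\chi)$-clustered} if the nodes can be partitioned into clusters, each contained in one class, with the following properties.
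\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{Small cut:} $\PP(e\text{ meets more than one cluster})\le\chi$.
\item \emph{Expansion:} for each cluster $C$ and each $R\subseteq C$,
\[
\PP(e\subseteq C\text{ and }e\text{ meets both }R\text{ and }C\setminus R)\ge h\min\{\pi(R),\pi(C\setminus R)\}.
\]
\item \emph{Labels:} in each cluster, the sum of $\pi_i\sqrt{\delta_{\min}/\delta_i}$ over the labeled nodes is at least $\eta$.
\end{enumerate}
A class may consist of several clusters. On a regular hypergraph, (c) asks for $\eta n$ labels in each cluster. The error $\err$ is the $\pi$-measure of the nodes at which the true class does not have the strictly largest score.

We call NHOLS \emph{consistent} for $(M,\theta)$ if, for all $h,\eta$ and every sufficiently small $g>0$, the supremum of $\err$ over $(h,\eta,\chi)$-clustered instances tends to zero as $(\chi,\ep)\to(0,0)$. Small $g$ is the regime in which labels spread far. We let $\ep$ vanish at any rate because standard label spreading needs no smoothing, and~\cite{nhols} introduces it as a technical device.

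For $a\in(0,\infty)^k$, let $a_{-j}$ be $a$ without its $j$-th entry. Define the \emph{Nesbitt constant} of $N$ by
\[
\nu(N)=\inf_{a>0}\frac1k\sum_{j=1}^kQ_j(a),\qquad Q_j(a)=\frac{N(a_{-j})}{a_j}.
\]
Constant tuples show that $\nu(N)\le1$, and for $k=3$ the equality $\nu(N)=1$ is \eqref{eq:nesbitt}. Larger entries of $a$ have smaller ratios $Q_j$. By continuity and homogeneity, the infimum may be restricted to tuples
\begin{equation}\label{eq:geometric}
a_j=t^{d_j},\qquad 0<t<1,\qquad\text{with integers }0=d_1\le\dots\le d_k=d,\quad d\ge1 .
\end{equation}

The next theorem answers our question. It follows from Theorems~\ref{thm:bound}, \ref{thm:failure}, and~\ref{thm:power}, which we prove later.

\begin{theorem}\label{thm:main}
NHOLS is consistent if and only if $\nu(N)=1$. In particular, on triangles with $\beta=0$, the $p$-mean is consistent if and only if $-\log2/\log(3/2)\le p\le\infty$.
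\end{theorem}

\subsection{Retention of scores and a Cheeger inequality}

We first show what $\nu$ measures, in a setting without smoothing or normalization. Extend $N$ to nonnegative arguments by taking limits from above. For a nonempty node set $S$, let
\[
\rho(S)=\inf\{\lambda:\ Tv\le\lambda v\text{ on }S\text{ for some }v\ge0\text{ with support }S\}.
\]
This Collatz--Wielandt number~\cite{ln} is the rate at which $S$ retains its scores when the scores outside are held at zero. For $T=P$, it is the largest eigenvalue of $P$ restricted to $S$. Let $\Phi(S)=\PP(e\not\subseteq S\mid I_1\in S)$ be the conductance, and let $\Phi_*(S)=\min_{\emptyset\ne R\subseteq S}\Phi(R)$.

\begin{theorem}\label{thm:cheeger}
Every set $S$ satisfies $\rho(S)\ge\nu(N)(1-\Phi_*(S))$. Conversely, for each $\omega>0$ there are a hypergraph and a set $S$ with $\Phi(S)\le\omega$ and $\rho(S)\le\nu(N)+\omega$. If $\nu(N)=1$ and $N\le M_q$ for some $q\in[1,\infty)$, then
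\[
\frac{\Phi_*(S)^2}{2q(k-1)^2}\le1-\rho(S)\le\Phi_*(S).
\]
\end{theorem}

\begin{proof}
Let $v$ have support $S$ and satisfy $Tv\le\lambda v$ there. For $R\subseteq S$, we divide by $v$, keep only the hyperedges inside $R$, and average over the order of $e$:
\[
\lambda\pi(R)\ge\E\Big[\one_{e\subseteq R}\,\frac1k\sum_jQ_j(v_{I_1},\dots,v_{I_k})\Big]\ge\nu(N)\,\pi(R)(1-\Phi(R)).
\]
This proves the first claim.

For the converse, choose a tuple \eqref{eq:geometric} with $\frac1k\sum_jQ_j\le\nu(N)+\omega$. Apply Lemma~\ref{lem:realize} to the equally weighted patterns $(x+d_1,\dots,x+d_k)$ for integers $1-d\le x\le D$. Let $S$ consist of the nodes of types $1,\dots,D$, and let $v=t^x$ on type $x$ in $S$ and $v=0$ outside. Each of these types occurs exactly once in each slot, so $Tv\le(\frac1k\sum_jQ_j)v$ on $S$. Moreover, $\Phi(S)\to0$ as $D\to\infty$.

Finally, $\PP(I_2\notin R\mid I_1\in R)\ge\Phi(R)/(k-1)$. The local Cheeger inequality for weighted graphs~\cite{chung} bounds the largest eigenvalue of $P$ on $S$ by $1-\frac12\min_{R\subseteq S}\PP(I_2\notin R\mid I_1\in R)^2$. For any larger $\lambda$, there is $w\ge0$ with support $S$ and $Pw\le\lambda w$ on $S$. Jensen's inequality gives $T(w^{1/q})\le(Pw)^{1/q}$, so $\rho(S)\le\lambda^{1/q}$. Now use $(1-x)^{1/q}\le1-x/q$.
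\end{proof}

\subsection{Main error bound for hyperedges of any order}

\begin{theorem}\label{thm:bound}
Let $\nu(N)=1$ and $0<g\le\min\{\theta,h\eta/(16k^3)\}$. Let $q\in[1,\infty)$ be such that $N\le M_q$, or else let $q=4k/(g\eta^2)$. On every $(h,\eta,\chi)$-clustered instance, and for every $s$ with $8\ep/\eta^3\le s\le1$,
\begin{equation}\label{eq:bound}
\err\le s^{h^2\eta^2/(128k^4g)}+\frac\chi g\Big(\frac{8}{s\eta^3}\Big)^{q+1}.
\end{equation}
\end{theorem}

Letting $(\chi,\ep)\to(0,0)$ and then $s\to0$ gives consistency. For the harmonic and geometric means with $\theta=1$, we may take $q=1$ and $g=h^2\eta^2/(128k^4)$. For fixed $k$, this gives $\err=O\big(\ep/\eta^3+(\chi/(h^2\eta^8))^{1/3}\big)$.

\begin{proof}
Fix a class, let $(u,\kappa)$ be as in \eqref{eq:fixed}, and put $U=2/\eta^2$.

\emph{Step 1: the damping is bounded below.}
Averaging over the order of $e$ gives $\E[Tu/u]\ge\nu(N)=1$. Dividing \eqref{eq:fixed} by $u$, we obtain
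\begin{equation}\label{eq:zu}
\E[z/u]\le\kappa/g\le1 .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:basic}, $\eta^2\le(\E z)^2\le\E[z/u]\,\E[zu]\le2\kappa/g$. Hence $\kappa\ge g/U$ and $u\le U$.

\emph{Step 2: the score is large on most of its own class.}
Let $C$ be a cluster in the class. Put
\[
\chi_C=\PP(I_1\in C,\ e\not\subseteq C),\qquad R_t=\{i\in C:u_i<t\},\qquad m(t)=\pi(R_t).
\]
Let $X_t$ be the event that $e\subseteq C$ and $e$ meets both $R_t$ and $C\setminus R_t$. For $t\le\eta/2$, condition (c) and \eqref{eq:zu} give $\pi(C\setminus R_t)\ge\E[z\one_C]-t\,\E[z/u]\ge\eta/2$. Thus, by (b),
\begin{equation}\label{eq:cutlower}
\PP(X_t)\ge h\eta\,m(t)/2 .
\end{equation}
Next, \eqref{eq:fixed} gives $\E[\one_{R_t}(Tu/u-1)]\le\kappa m(t)$. Hyperedges that leave $C$ contribute at least $-\chi_C$ to the left side. A hyperedge inside $C$ contributes its probability times $\frac1k\sum_{j:I_j\in R_t}(Q_j-1)$. This sum runs over the smallest scores in the hyperedge. It is nonnegative when it is empty or complete, and Lemma~\ref{lem:flux} bounds it otherwise. Therefore
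\begin{equation}\label{eq:flux}
\E\Big[\one_{X_t}\Big(1-\frac{\min_eu}{\max_eu}\Big)\Big]\le k^3\big(g\,m(t)+\chi_C\big).
\end{equation}
Set $\tau=8k^3g/(h\eta)\le1/2$, and suppose that $m(t)\ge\chi_C/g$. By \eqref{eq:flux}, the part of $X_t$ on which $\min_eu\le(1-\tau)\max_eu$ has probability at most $h\eta\,m(t)/4$. By \eqref{eq:cutlower}, the rest has probability at least $h\eta\,m(t)/4$. There, $t\le\max_eu<t/(1-\tau)\le t\exp(2\tau)$. A node set $Z$ meets $e$ with probability at most $k\pi(Z)$, so
\[
m\big(t\exp(2\tau)\big)\ge\Big(1+\frac{h\eta}{4k}\Big)m(t)\ge\exp\Big(\frac{h\eta}{8k}\Big)m(t).
\]
If $m(s\eta/2)\ge\chi_C/g$, we can apply this at least $\log(1/s)/(2\tau)$ times, starting from $t=s\eta/2$. Since $m\le\pi(C)$, in either case
\begin{equation}\label{eq:own}
m(s\eta/2)\le\chi_C/g+\pi(C)\,s^{h^2\eta^2/(128k^4g)}.
\end{equation}

\emph{Step 3: the score is small on most of the other classes.}
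Let $W$ be the union of the other classes. Put $b=g\ep/\kappa\le\ep U\le s\eta/4$ and $v=(u-b)_+$. On $W$ we have $z\le\ep$, so $(1+\kappa)(u-b)\le T(b+v)-b$. Write $Y=\E[\one_Wv^q]$. By (a) and the symmetry of $(I_1,I_2)$, we have $\E[\one_WP(v^q)]\le Y+\chi U^q$.

If $N\le M_q$, the inequalities of Minkowski and Jensen give $T(b+v)-b\le P(v^q)^{1/q}$. Then $(1+q\kappa)Y\le Y+\chi U^q$. If instead $q=4k/(g\eta^2)$, we use $N\le\max$ to get $T(b+v)-b\le(kP(v^q))^{1/q}$. Since $(1+\kappa)^q\ge q\kappa\ge2k$, this gives $2Y\le Y+\chi U^q$. In both cases $Y\le\chi U^q/\kappa\le\chi U^{q+1}/g$. By Markov's inequality,
\begin{equation}\label{eq:other}
\pi\{i\in W:u_i\ge s\eta/2\}\le\frac{\chi U}{g}\Big(\frac8{s\eta^3}\Big)^q .
\end{equation}

A node is classified correctly if its own class scores at least $s\eta/2$ and every other class scores less than $s\eta/2$. Sum \eqref{eq:own} over all clusters, using $\sum_C\chi_C\le\chi$, and sum \eqref{eq:other} over the at most $1/\eta$ classes. Since $1+2/\eta^3\le8/(s\eta^3)$, we obtain \eqref{eq:bound}.
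\end{proof}

\subsection{Failure when the criterion is violated}

If $\nu(N)<1$, the conclusion of Step 1 can be false: the damping can be much smaller than the cut. This already happens when the hyperedges are the triangles of an unweighted graph, as in the experiments of~\cite{nhols}.

\begin{theorem}\label{thm:failure}
Let $\nu(N)<1$, $\omega\in(0,1)$, and $0<\bar g<\infty$. There are $h,\eta,K>0$ and a sequence of two-class $(h,\eta,\chi)$-clustered instances, with $\chi\to0$ along the sequence, such that
\[
\err\ge1-\omega\qquad\text{whenever}\qquad K\chi\le g\le\bar g\quad\text{and}\quad(1+g)\ep\le\chi^K .
\]
The hyperedges are the $k$-cliques of a simple regular graph in which every edge lies in exactly one $k$-clique. If $\theta=1$ and $M(x,1,\dots,1)$ is bounded in $x$, as for every $M_p$ with $p<0$, the restriction $g\le\bar g$ can be dropped.
\end{theorem}

\begin{proof}
\emph{Construction.}
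Choose a tuple \eqref{eq:geometric} whose ratios satisfy $\sum_jQ_j<k$. The smallest ratio is $Q_1$, so $Q_1<1$. Choose a rational $r\in(0,1)$ so close to $1$ that
\begin{equation}\label{eq:r}
\sum_jr^{-d_j}(Q_j-1)\le0 .
\end{equation}
Let $L\ge1$ bound both $M(1+2g,1,\dots,1)$ and $N(1+2g,1,\dots,1)$ for all admissible $g$. This is our only use of $\bar g$. Fix a rational $0<\zeta\le(1-Q_1)/(kL^2)$. Fix an integer $\Lambda\ge1$ so large that $\Lambda/\overline W\ge1-\omega/2$, where $\overline W=\Lambda+4+r^{1-d}/(1-r)$. Put $U=2\overline W^{1/2}$ and fix a rational $0<\xi\le\min\{\omega/2,1/(16kU)\}$.

For a large even integer $D$, apply Lemma~\ref{lem:realize} to the types $\ta,0,1,\dots,D,\tb,\tc,\tc'$ and the following patterns. Here $[x]$ is $0$ for $x\le0$, is $x$ for $1\le x\le D$, and is $\tb$ for $x>D$.
\begin{center}
\begin{tabular}{ll}
\toprule
pattern & weight\\
\midrule
$(\ta,0,\dots,0)$ & $\zeta$\\
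$(0,\dots,0)$ and $(\tb,\dots,\tb)$ & $1$ each\\
$e_x=([x+d_1],\dots,[x+d_k])$ for $1-d\le x\le D$ & $r^x$\\
$(\tc,\dots,\tc)$ & $\Lambda$\\
$(\tc,0,\dots,0)$ & $r^{D/2}$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, each entry $\tc$ is independently replaced by $\tc'$ with probability $\xi$, and the weight is divided accordingly. The total weight lies in $[1,\overline W]$. Class 1 is the cluster $C_1=\{\ta,0,\dots,D\}$. Class 2 consists of the clusters $C_2=\{\tb\}$ and $C_3=\{\tc,\tc'\}$. The nodes of types $\ta$, $\tb$, and $\tc'$ are labeled. Since $\pi(\tc)\ge(1-\xi)\Lambda/\overline W\ge1-\omega$, it suffices to show that type $\tc$ is misclassified.

Below, implicit constants do not depend on $D$, $g$, or $\ep$. The cut probability $\chi$ satisfies $r^{D/2}/\overline W\le\chi=O(r^{D/2})$. A random hyperedge at a node of $C_2$ leaves $C_2$ with probability $p_2=O(r^D)$. For $C_3$, this probability is $p_3=r^{D/2}/(k\Lambda+r^{D/2})\le\overline W\chi$. Take $K\ge16\overline WU^2$ so large that $\chi^K\le(rt)^D$ for all large $D$.

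\emph{The instances are clustered.}
The measures of $\ta$, $\tb$, and $\tc'$ are bounded below, which gives (c). For (b), let $R$ be a subset of a cluster $C$, and let $\Delta$ be as in Lemma~\ref{lem:realize}. The function $\Delta$ satisfies the triangle inequality. For any type $o$ in $C$, the sum $\sum_{x\in C}\pi(x)\Delta(x,o)$ over the types of $C$ is a convex combination of $\pi(R)$ and $\pi(C\setminus R)$. It therefore suffices to bound this sum by a constant times the probability in (b).

For $C_2$ and $C_3$, every pair of types shares an internal pattern of weight bounded below, so Lemma~\ref{lem:realize}(ii) gives the bound. For $C_1$, take $o=0$. The same argument handles $x=\ta$ and $x=0$. For the other types, use $\pi(x)=O(r^x)$ and the path $x,[x-d],[x-2d],\dots,0$ to get
\[
\sum_{x=1}^D\pi(x)\Delta(x,0)\le\sum_{x=1}^D\pi(x)\sum_{l=1}^x\Delta(l,[l-d])=O\Big(\sum_{l=1}^Dr^l\Delta(l,[l-d])\Big).
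\]
The pattern $e_{l-d}$ lies inside $C_1$, has weight at least $r^l$, and has the types $[l-d]$ and $l$ in its first and last slots. Lemma~\ref{lem:realize}(ii) now gives (b), with $h$ independent of $D$.

\emph{Class 1 floods $C_3$.}
The iteration preserves vectors that are constant on types, so the scores are constant on types. Let $(u,\kappa)$ belong to class 1. By the choice of $L$ and $\zeta$,
\begin{equation}\label{eq:small}
v_\ta\le\tfrac12+g\ \text{ and }\ v\le\tfrac12\text{ elsewhere}\quad\Longrightarrow\quad\|v\|_M^2\le\tfrac14(1+\zeta L^2)<1 .
\end{equation}
Define $w_\ta=1+2g$, $w_x=t^x$ for $0\le x\le D$, $w_\tb=t^{D+d}$, and $w=1$ on $C_3$. Then $w_{[x]}\le t^x$ for all $x\le D+d$. We bound $Tw$ type by type.
\begin{itemize}[itemsep=1pt]
\item On type $\ta$ and on $C_3$, we have $Tw=1$.
\item A type $x\in\{1,\dots,D\}$ occurs exactly in slot $j$ of $e_{x-d_j}$ for $j=1,\dots,k$. So \eqref{eq:r} gives $(Tw)_x\le w_x$.
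\item Type $0$ receives at most $L$ from $k-1$ slots of weight $\zeta$, at most $Q_1$ from the first slot of $e_0$, and at most $1$ from every other slot. As $k\zeta L\le1-Q_1$, we get $(Tw)_0\le1$.
\item In a pattern that contains $\tb$, all values of $w$ are at most $t^{D-d}$. So $(Tw)_\tb\le(1+p_2t^{-2d})w_\tb$.
\end{itemize}
If $\kappa\ge p_2t^{-2d}+2g\ep t^{-D-d}$, these bounds show that $v=w/2$ satisfies $(1+\kappa)v\ge Tv+gz$. Lemma~\ref{lem:fixed} would then give $u\le v$, and \eqref{eq:small} would contradict $\|u\|_M=1$. Since $g\ep\le(rt)^D$, we conclude that $\kappa=O(r^D)$.

Among the types other than $\ta$, the largest score is attained at $0$. Indeed, if it is attained at $x\ne0$, then $x$ shares no pattern with $\ta$, so $(Tu)_x\le u_x$, and \eqref{eq:fixed} gives $u_x\le g\ep/\kappa\le u_0$. Also $u_\ta\le u_0+g$, so \eqref{eq:small} forces $u_0>1/2$. The types $\tc$ and $\tc'$ have the same values of $Tu$ and $z$, and hence the same score. Thus $(1+\kappa)u_\tc\ge(1-p_3)u_\tc+p_3u_0$. As $\kappa=o(p_3)$, for large $D$ we have
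\[
u_\tc\ge\frac{p_3}{p_3+\kappa}\,u_0\ge\frac13 .
\]

\emph{Class 2 is weaker on $C_3$.}
Now let $(u,\kappa)$ belong to class 2. From $(1+\kappa)u_\tb\ge(1-p_2)u_\tb+g$ we get $u_\tb\ge g/(\kappa+p_2)$. The pattern $(\tb,\dots,\tb)$ and $\|u\|_M=1$ give $u_\tb\le U/2$. Since $p_2=o(\chi)$ and $g\ge K\chi$, it follows that $\kappa\ge g/U$ for large $D$, and so $u\le U$. Again $Tu$ agrees on $\tc$ and $\tc'$, so $0\le u_{\tc'}-u_\tc\le g$. Using $N\le\max$, we find $(Tu)_\tc\le u_\tc+k\xi g+p_3U$. Therefore, for large $D$,
\[
u_\tc\le Uk\xi+U\ep+\frac{p_3U^2}{g}\le\frac3{16}.
\]
Every node of type $\tc$ is thus assigned to class 1.
\end{proof}

The smoothing in Theorem~\ref{thm:failure} is polynomially small in the cut. Some such restriction is needed, because fixed smoothing repairs every finite $p$-mean. For these means, the criterion therefore decides whether smoothing is optional or essential.

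\begin{proposition}\label{prop:smoothing}
Let $M_{-q}\le N\le M_q$ for some $q\in[1,\infty)$. Fix $h$, $\eta$, and $0<\ep\le\eta^2/2$. Uniformly over regular $(h,\eta,\chi)$-clustered instances, $\err\to0$ as $g\to0$ and $\chi/g\to0$.
\end{proposition}

\begin{proof}
Implicit constants may depend on $k,q,\theta,h,\eta,\ep$. Since $\ep\le z\le1$, \eqref{eq:fixed} gives $g\ep\le\kappa\le g$ and $\ep\le u\le1/\ep$. So $u=Tu+O(g)$, and by Jensen's inequality both $w=u^q$ and $w=u^{-q}$ satisfy $w\le Pw+O(g)$.

Let $m$ be a median of $u$ on a cluster $C$, and let $v=\one_C(u^{\pm q}-m^{\pm q})_+$. The inequality for $w$ also holds for $(w-m^{\pm q})_+$. Multiplying it by $v$ and averaging gives $\E(v_{I_1}-v_{I_2})^2=O(g\,\E v+\chi)$. Applying (b) to the level sets of $v^2$ gives $\E v^2=O(\E|v_{I_1}^2-v_{I_2}^2|)$, and then $\E v^2=O(\E(v_{I_1}-v_{I_2})^2)$ by Cauchy--Schwarz. Both quantities are therefore $O(g^2+\chi)=o(g)$. Combining the two signs and the at most $1/\eta$ clusters, we get
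\[
\E[\one_C(u-m)^2]=o(g),\qquad\E(u_{I_1}-u_{I_2})^2=o(g).
\]
On $[\ep,1/\ep]^{k-1}$ we have $M_q-M_{-q}=O((\max-\min)^2)$, so $\E|Tu-Pu|=o(g)$. Averaging \eqref{eq:fixed} over $C$ yields $\kappa\,\E[\one_Cu]=g\,\E[\one_Cz]+o(g)$. Summing over $C$ and using \eqref{eq:basic} gives $\eta-o(1)\le\kappa/g\le1$. Hence $m\ge\eta-o(1)$ if $C$ lies in the class, and $m\le\ep/\eta+o(1)\le\eta/2+o(1)$ otherwise. Chebyshev's inequality completes the proof.
\end{proof}

\section{The Threshold for Generalized Means}

We now evaluate the criterion on the family used in~\cite{nhols}.

\begin{theorem}\label{thm:power}
For $-\infty<p<0$,
\[
\nu(M_p)=\min_{2\le m\le k}\frac mk\Big(\frac{k-1}{m-1}\Big)^{-1/p}.
\]
For $p\in[-\infty,\infty]$, we have $\nu(M_p)=1$ if and only if
\[
p\ge p_k^*=-\frac{\log\big((k-1)/(k-2)\big)}{\log\big(k/(k-1)\big)} .
\]
The thresholds $p_k^*$ increase to $-1$ as $k\to\infty$.
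\end{theorem}

\begin{center}
\begin{tabular}{lccccc}
\toprule
hyperedge size $k$ & 3 & 4 & 5 & 10 & $k\to\infty$\\
\midrule
threshold $p_k^*$ & $-1.710$ & $-1.409$ & $-1.289$ & $-1.118$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}
Put $s=-1/p$ and $x_j=a_j^p/\sum_la_l^p$. Then $Q_j(a)=\big((k-1)x_j/(1-x_j)\big)^s$, and the formula follows from Lemma~\ref{lem:simplex}. The term $m=k$ equals $1$. A term with $m<k$ is at least $1$ exactly when
\[
s\ge\frac{\log k-\log m}{\log(k-1)-\log(m-1)} .
\]
The right side is the slope of the chord of the convex function $x\mapsto\log(1+\exp x)$ over $[\log(m-1),\log(k-1)]$. It is largest for $m=k-1$, and this largest value increases to $1$ with $k$. The remaining values of $p$ follow because $M_p$ is nondecreasing in $p$.
\end{proof}

\xhdr{The effect of the graph term}
Since $\nu(N)\ge\theta\nu(M)+1-\theta$, every $p\ge p_k^*$ remains consistent when $\beta>0$. However, no fixed graph term makes all $p$-means consistent. For $k=3$, the left side of \eqref{eq:nesbitt} at $(1+x,1,1)$ is $3+\big(1+\theta(p-1)/4\big)x^2+O(x^3)$, so the criterion fails whenever $p<1-4/\theta$.

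\section{Discussion}

A single constant, computed on one hyperedge, determines how much score a well-separated set is guaranteed to retain and whether NHOLS is consistent. The means with $\nu=1$ form a convex set that contains every mean above the harmonic mean. This gives a simple constraint to impose when a mixing function is designed or learned.

Our results concern the worst case, and we have not optimized the powers of $\eta$ in \eqref{eq:bound}. The error bound requires small label strength. When $\beta>0$ or $M(x,1,\dots,1)$ is unbounded, our counterexamples do not cover a label strength that grows as $\eta\to0$. We also leave open the case of a first-order graph unrelated to the hypergraph, and the exact amount of smoothing needed between Theorem~\ref{thm:failure} and Proposition~\ref{prop:smoothing}.

\appendix
\section{Lemmas used in the proofs}

The convergence statement in the first lemma is that of~\cite{nhols}, whose contraction estimate we adapt.

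\begin{lemma}\label{lem:fixed}
From any positive start, the iterates converge to the same vector $u$, which satisfies \eqref{eq:fixed} for some $\kappa>0$. If $v>0$ and $(1+\kappa)v\ge Tv+gz$, then $u\le v$.
\end{lemma}

\begin{proof}
For any $\kappa>0$, the continuous map $u\mapsto(Tu+gz)/(1+\kappa)$ preserves the box $[g\min z/\kappa,\,g/\kappa]^n$, so it has a fixed point $u$ there. Let $v$ be as in the statement, and suppose that $b=\max_iu_i/v_i>1$. At a maximizing node, $(1+\kappa)u_i\le b(Tv)_i+gz_i<b(1+\kappa)v_i$, a contradiction. This proves the comparison and the uniqueness of the positive fixed point. By uniqueness and compactness, $u$ is continuous in $\kappa$. The bounds of the box then give a $\kappa$ with $\|u\|_M=1$.

Now let $\|v\|_M=1$, and let $a,b$ be the best constants with $au\le v\le bu$, so that $a\le1\le b$. With $c=\min_igz_i/((1+\kappa)u_i)\in(0,1)$, we have
\[
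\big((1-c)a+c\big)u\le\frac{Tv+gz}{1+\kappa}\le\big((1-c)b+c\big)u .
\]
One step therefore multiplies $b/a-1$ by at most $1-c$, and the iterates converge to $u$.
\end{proof}

\begin{lemma}\label{lem:flux}
Let $\nu(N)=1$ and $0<a_1\le\dots\le a_k$. For $1\le l<k$,
\[
\sum_{j=1}^l\big(Q_j(a)-1\big)\ge\frac{1-a_1/a_k}{(k-1)^2}.
\]
\end{lemma}

\begin{proof}
Call the sum $S_l$. The criterion at $(a_1,\dots,a_1,a_k)$ reads $(k-1)N(a_1,\dots,a_1,a_k)/a_1+a_1/a_k\ge k$. Since $N$ preserves order, $S_1\ge(1-a_1/a_k)/(k-1)$. The ratios $Q_j$ are nonincreasing in $j$, so $S_l$ is concave in $l$. As $S_k\ge0$, we get $S_l\ge\frac{k-l}{k-1}S_1\ge\frac{S_1}{k-1}$.
\end{proof}

\begin{lemma}\label{lem:realize}
Take a finite list of $k$-tuples of types, called patterns, with positive rational weights. There is an unweighted regular $k$-uniform hypergraph whose nodes carry types and whose hyperedges are copies of the patterns, with the following properties.
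\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The number of copies of a pattern is proportional to its weight. Each slot of each pattern is filled equally often by all nodes of its type.
\item For a node set $R$, let $\Delta(x,x')$ be the probability that exactly one of two independent uniform nodes of types $x$ and $x'$ lies in $R$. If two slots of a pattern have types $x$ and $x'$, then $R$ separates them in at least a fraction $\Delta(x,x')/2$ of its copies.
\item The hyperedges are the $k$-cliques of a simple regular graph, each edge of which lies in exactly one hyperedge.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi(x)$ be the probability that a uniform slot of a pattern drawn by weight has type $x$. Take $n_0\pi(x)$ nodes of type $x$, where $n_0$ makes all these numbers integers of size at least $k$. Draw a pattern by weight and fill it with distinct uniform nodes of the required types. The probabilities are rational, so this is the uniform law on a finite multiset $E_0$ of filled patterns. The multiset is regular and satisfies (i).

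Let $m$ be large and $\Gamma=\mathbb Z/m^7\mathbb Z$. Replace each node $i$ by the fiber $\{i\}\times\Gamma$, and repeat each member $(i_1,\dots,i_k)$ of $E_0$ exactly $m$ times. For each repetition, draw independent uniform shifts $s_1,\dots,s_k\in\Gamma$ and create the hyperedges $((i_1,s+s_1),\dots,(i_k,s+s_k))$ for all $s\in\Gamma$. This preserves regularity and (i).

A cycle of length $4$ or $6$ in the new incidence graph projects to a cycle in the incidence graph of the repeated multiset, along which the alternating sum of the shifts vanishes. There are $O(m^6)$ candidate cycles, and each sum vanishes with probability $m^{-7}$. With probability tending to $1$ there are thus no such cycles. Then two hyperedges share at most one node, and every triangle of the clique expansion lies in a hyperedge. This gives (iii).

For a member of $E_0$ and two of its slots, the $m$ repetitions define an averaging operator between two fibers. Its eigenvalue at a nontrivial character of $\Gamma$ is an average of $m$ independent centered variables of modulus $1$. By Hoeffding's inequality and a union bound, all these eigenvalues have modulus at most $1/2$ with probability $1-O(m^7\exp(-m/16))$. In that case, if $R$ has densities $\mu$ and $\mu'$ in the two fibers, it separates the two slots with frequency at least
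\[
\mu(1-\mu')+\mu'(1-\mu)-\sqrt{\mu(1-\mu)\mu'(1-\mu')}\ge\tfrac12\big(\mu(1-\mu')+\mu'(1-\mu)\big).
\]
Now average over the members of $E_0$ that fill the given pattern. If $x\ne x'$, the two fibers are independent and uniform, and the right side averages to $\Delta(x,x')/2$. If $x=x'$, they are uniform subject to being distinct. By concavity of $\mu(1-\mu)$, the average over equal fibers is at most $\Delta(x,x)/2$, so the average over distinct fibers is at least $\Delta(x,x)/2$. This gives (ii).
\end{proof}

\begin{lemma}\label{lem:simplex}
Let $s>0$ and $\psi(x)=(x/(1-x))^s$. The infimum of $\sum_{j=1}^k\psi(x_j)$ over $x_j>0$ with $\sum_jx_j=1$ is $\min_{2\le m\le k}m(m-1)^{-s}$.
\end{lemma}

\begin{proof}
Set $\psi(1)=\infty$ and minimize over the closed simplex. It suffices to find a minimizer that is uniform on its support. For $s\ge1$, this follows from the convexity of $\psi$.

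Let $s<1$, and suppose that a minimizer is not uniform on its support, which has size $m\ge2$. The derivative $\psi'(x)=sx^{s-1}(1-x)^{-s-1}$ is constant on the support. It strictly decreases up to $(1-s)/2$ and strictly increases afterwards, so the positive coordinates take two values $x<(1-s)/2<x'$. The value $x$ occurs only once, since $\psi$ is strictly concave near it. On its support, the minimizer is therefore $(t,1,\dots,1)/(t+m-1)$ for some $t=t_0\in(0,1)$. Along this curve, the derivative of the objective has the sign of
\[
\log\frac{\psi'(x)}{\psi'(x')}=(s-1)\log t+(s+1)\log\frac{t+m-2}{m-1}.
\]
For $m=2$ this is $2s\log t$, which does not vanish at $t_0$. For $m\ge3$ it is strictly convex in $\log t$ and vanishes at $t_0$ and at $1$, so it is negative in between. The objective is then smaller at $t=1$. Both cases are contradictions.
\end{proof}

\end{document}
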